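\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\dl}{\delta}
\newcommand{\CFB}{C_{\sf FB}}
\newcommand{\Rx}{\mathsf{Rx}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A Log-Squared Law for Many-User Broadcast\\ Erasure Channels with Rate-Limited State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We determine, up to a constant factor, how much feedback a broadcast erasure channel with many receivers needs in order to approach the throughput of a channel without erasures. For i.i.d.\ erasures of fixed probability and delayed state feedback heard by all nodes, sum-rate $1-\eta$ requires $\Omega(\log^2(1/\eta))$ feedback bits per channel use, counted over all receivers together. This order also suffices once there are $\Omega(1/\eta)$ receivers. In particular, $K$ receivers need $\Theta(\log^2K)$ bits per channel use, rather than $K$ acknowledgments, to come within $O(1/K)$ of the full-feedback sum-capacity.
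\end{abstract}

\section{Introduction}

A downlink that serves a massive number of devices gains the most from feedback, and also pays the most for it. Consider the broadcast erasure channel (BEC) with $K$ receivers, a private message for each, and independent erasures of probability $\dl$. Without feedback, the sum-capacity is $1-\dl$. If every receiver acknowledges every packet, it is $1-\Theta(1/K)$~\cite{wang,gatzianas}, so erasures become almost harmless. However, each packet then triggers $K$ control bits, which for short packets is far more than the payload.

We ask how much of this feedback is needed. We let the receivers encode their past channel states in any way, over a link that all nodes hear, and we constrain only the total rate $\CFB$ of that link. For fixed $\dl$, we show that as $K\to\infty$ the sum-capacity behaves as
\begin{align}
1-\exp\left(-\Theta\big(\sqrt{\CFB}\big)\right)
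\end{align}
for large $\CFB$. Thus, a budget that does not grow with the number of receivers recovers nearly all the throughput lost to erasures, while no finite budget recovers all of it. We do not determine the constant in the exponent.

The customary design, in which each packet is first sent on its own and packets are combined only in retransmissions, cannot attain this law. We prove that its loss decays at best polynomially in $\CFB$. Our code mixes the messages of different receivers from the first channel use, and asks for acknowledgments only from receivers that have \emph{no} interest in the transmitted bit.

\noindent{\bf Related Literature:}
The BEC with full feedback was solved for two users in~\cite{georgiadis}, and for any number of statistically identical users in~\cite{wang,gatzianas}. For two users, the complete state of one receiver is enough~\cite{lin}. Wu and Wigger~\cite{wu} showed that any positive feedback rate helps on a large class of two-user channels. Reducing acknowledgments has also been studied for multicast~\cite{smart,yu}, where feedback does not change the capacity. The closest work is that of Vahid~\cite{vahid}, who introduced the two-user, one-sided version of our model and proposed an outer-bound based on Hamming distortion. We do not use that bound. We do borrow its idea of replacing the channel states by strongly correlated ones that are consistent with the same feedback. We know of no earlier bounds that describe the trade-off between sum-rate and total feedback rate on the BEC with many users.

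Our converse implements that idea with a sequential coupling in the style of Marton~\cite{marton} and the random pinning argument of~\cite{montanari,raghavendra}. Its first step is a form of the degraded-channel bound of~\cite{wang,gatzianas}. In our code, passing to symbols wanted by ever larger groups follows Maddah-Ali and Tse~\cite{mat}, and exploiting side information through a low-rank matrix follows index coding~\cite{baryossef}. The particular matrix comes from the minrank bounds for generalized Kneser graphs of Haviv~\cite{haviv} and Golovnev and Haviv~\cite{golovnev}.

\section{Problem Formulation}
\label{Sec:Problem}

Write $[K]=\{1,\ldots,K\}$. The transmitter holds independent uniform messages $W=(W_1,\ldots,W_K)$, where $W_k$ has $nR_k$ bits and is intended for $\Rx_k$. In slot $t\in[n]$ it sends $X[t]\in\F_2$, and $\Rx_k$ observes $S_k[t]$ and
\begin{align}
Y_k[t]=S_k[t]X[t].
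\end{align}
The states $S_k[t]$ are Bernoulli$(p)$ with $p=1-\dl$ and $0<\dl<1$. They are independent across slots and receivers, and independent of $W$.

After slot $t$, each $\Rx_k$ announces a symbol $F_k[t]\in\mathcal{F}_k[t]$ to all nodes. This symbol is a function of $S_k^t$ and of the earlier announcements $F^{t-1}$ of all receivers. As in~\cite{vahid}, the feedback describes states and not received bits. A silent receiver has $|\mathcal{F}_k[t]|=1$. The alphabets are chosen in advance, subject to
\begin{align}
\label{Eq:Budget}
\sum_{s=1}^{t}\sum_{k=1}^{K}\log_2|\mathcal{F}_k[s]|\leq t\,\CFB,\qquad t\in[n].
\end{align}
The input $X[t]$ is a function of $(W,F^{t-1})$. Receiver $\Rx_k$ estimates $W_k$ from $(Y_k^n,S_k^n,F)$, where $F=F^n$.

A rate tuple is achievable if some sequence of such codes drives every average error probability to zero as $n\to\infty$, with $K$ fixed. The sum-capacity $C_\Sigma(K,\CFB)$ is the supremum of $\sum_kR_k$ over achievable tuples. Since the input is binary, $C_\Sigma\leq1$.

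\section{Main Results}

Our first result limits every code and every way of compressing the states.

\begin{theorem}
\label{THM:Outer}
For all $K\geq1$ and $\CFB\geq0$,
\begin{align}
1-C_\Sigma\geq\max\left\{\frac{\dl}{K},\ \exp\left(-\frac{37}{\dl}\sqrt{\CFB+1}\right)\right\}.
\end{align}
This remains true if the feedback is produced by a single causal encoder that sees the states of all receivers.
\end{theorem}

The second result matches both terms, up to constants that depend only on $\dl$.

\begin{theorem}
\label{THM:Inner}
For all $K\geq1$ and $\CFB\geq0$,
\begin{align}
\label{Eq:Inner}
1-C_\Sigma\leq\max\left\{\frac{32}{p^2K},\ \frac{4}{p}\,2^{-\sqrt{p\,\CFB/28}}\right\}.
\end{align}
This is achieved with equal rates and with uncoded ACK/NACK bits sent on a fixed schedule.
\end{theorem}

Solving for $\CFB$ gives the law in the title.

\begin{corollary}
\label{Cor:Law}
Let $0<\eta<1$. For any $K$, $C_\Sigma\geq1-\eta$ requires
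\begin{align}
\CFB\geq\left(\frac{\dl}{37}\right)^2\ln^2\frac1\eta-1.
\end{align}
If $K\geq32/(p^2\eta)$, then $C_\Sigma\geq1-\eta$ whenever
\begin{align}
\CFB\geq\frac{28}{p}\log_2^2\frac{4}{p\eta}.
\end{align}
\end{corollary}

The full-feedback sum-capacity is $K/\sum_{k=1}^K(1-\dl^k)^{-1}=1-\Theta(1/K)$~\cite{wang,gatzianas}. By Corollary~\ref{Cor:Law}, a total feedback rate of order $\log^2K$ is necessary and sufficient to come within $O(1/K)$ of it. The corollary also bears on the suggestion in~\cite{vahid} that receivers should distort their state reports on purpose. With many users and small $\eta$, lossy compression saves at most a constant factor in feedback over polling a few receivers exactly.

The forward code, in contrast, matters a great deal. Call slot $t$ \emph{unmixed} if, for the realized $F^{t-1}$, the input $X[t]$ is a function of a single message.

\begin{theorem}
\label{THM:Unmixed}
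Suppose sum-rate $1-\eta$ is achieved by codes in which the expected fraction of unmixed slots is at least $3/4$. Then, for any $K$,
\begin{align}
\eta\geq10^{-8}\,\dl^7\,(\CFB+1)^{-3}.
\end{align}
\end{theorem}

For $\eta\leq1/4$, the hypothesis holds for any code that spends at least one unmixed slot per message bit, for instance by sending each bit uncoded once, or by a first phase like that of~\cite{gatzianas}. Such codes need $\CFB=\Omega(\eta^{-1/3})$.

Corollary~\ref{Cor:Law} extends in two simple ways. First, a receiver can discard bits at random, and its coin flips can then be fixed, so $C_\Sigma$ is non-increasing in each receiver's erasure probability. The log-squared law therefore holds for independent erasures with unequal probabilities in any fixed closed subinterval of $(0,1)$. Second, the bounds hold for packets of any length, with rates counted in packets and feedback in bits. For this, measure the entropies of inputs and messages in packets in the converse, and run the code on all bit positions in parallel.

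\section{Proof of Theorem~\ref{THM:Outer}}
\label{Sec:Converse}

\noindent{\bf Overview}: A slot is wasted if, for a set $A$ of receivers, nobody in $A$ receives it although its input is determined by the messages of $A$ and the past inputs. We couple the states so that, in a small fraction of slots, all receivers are erased except those that the feedback almost certifies as unerased. Taking $A$ random of density $\theta$ then shows that about a fraction $\theta$ of the slots must certify on the order of $\theta^{-1}\log(1/\eta)$ receivers. Adding over the $\log(1/\eta)$ dyadic scales of $\theta$ gives the square.

\noindent{\bf Derivation}: Fix a sequence of reliable codes with $\sum_kR_k=1-\eta$. Let $S$ denote all states. About the feedback we use only that $F^t$ is a function of the states up to slot $t$ and that $H(F)\leq n\CFB$ bits. In particular, $(S,F)$ is independent of $W$.

Entropies of inputs and messages are in bits. Mutual informations involving states, and the binary divergence $d(\cdot\|\cdot)$, are in nats. We use the standard Hellinger bound
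\begin{align}
\label{Eq:Hellinger}
d(a\|b)\geq(\sqrt a-\sqrt b)^2.
\end{align}
Set
\begin{align}
\kappa=\frac{\sqrt{\CFB+1}}{\dl}\geq1,\quad\epsilon=\frac{1}{192\kappa^2},\quad m=\lceil16\kappa^2\rceil.
\end{align}

\noindent{\bf Step~1}: For $A\subseteq[K]$, let $W_A=(W_k)_{k\in A}$. Define the random variable $g_t(A)$ on the event $F=f$ by
\begin{align}
g_t(A)=1-H\left(X[t]\mid X^{t-1},W_A,F=f\right).
\end{align}
It lies in $[0,1]$ and is non-decreasing in $A$. It is a function of $F^{t-1}$, because $W$ is independent of $F$ and $X^t$ is a function of $(W,F^{t-1})$. By the chain rule, for every $f$,
\begin{align}
\label{Eq:SumG}
\sum_{t=1}^ng_t(A)\geq n-H(W_{A^c})=n\Big(\eta+\sum_{k\in A}R_k\Big).
\end{align}

\begin{claim}
\label{Claim:Waste}
Let $\Omega$ be a collection of random variables, independent of $W$, that determines $F$, sets $A\subseteq[K]$ and $\cE\subseteq[n]$, and binary sequences $\tilde S_1^n,\ldots,\tilde S_K^n$. Suppose that $(\tilde S_k^n,F)$ has the law of $(S_k^n,F)$ for each $k$, and that $\tilde S_k[t]=0$ whenever $k\in A$ and $t\in\cE$. Then
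\begin{align}
\E\sum_{t\in\cE}g_t(A)\leq n(\eta+\xi_n),
\end{align}
where $\xi_n>0$ depends only on the code and tends to zero.
\end{claim}

\begin{proof}
The triples $(W,F,\tilde S_k^n)$ and $(W,F,S_k^n)$ have the same law. Hence the decoder of $\Rx_k$ keeps its error probability when $X^n$ is erased according to $\tilde S_k^n$. For $k\in A$, it then uses only $\Omega$ and the inputs $X_{\cE^c}$ outside $\cE$. By Fano's inequality,
\begin{align*}
H(W|X^n,\Omega)+H(W_A|X_{\cE^c},\Omega)\leq n\xi_n
\end{align*}
for a suitable $\xi_n$. Therefore,
\begin{align*}
n(1-\eta)&=H(W|\Omega)\leq H(X^n,W_A|\Omega)+H(W|X^n,\Omega)\\
&\leq H(X_{\cE^c}|\Omega)+H(X_\cE|X_{\cE^c},W_A,\Omega)+n\xi_n\\
&\overset{(a)}{\leq}\E\Big[n-|\cE|+\sum_{t\in\cE}\big(1-g_t(A)\big)\Big]+n\xi_n.
\end{align*}
For $(a)$, fix $\Omega$, expand the second entropy in time order, and drop the conditioning on future inputs. Rearranging proves the claim.
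\end{proof}

Take $\tilde S=S$, let $A=\{k\}$ for a receiver with $R_k\geq(1-\eta)/K$, and let $\cE$ be the set of slots erased at $\Rx_k$. Since $S_k[t]$ is independent of $F^{t-1}$, Claim~\ref{Claim:Waste} and~\eqref{Eq:SumG} give $\eta\geq\dl(\eta+R_k)\geq\dl/K$. This is the first bound in Theorem~\ref{THM:Outer}.

\noindent{\bf Step~2}: Given $F$, the states of a receiver may be dependent over time. We find a window of slots on which this dependence is weak. Let $\sigma=(t_1,\ldots,t_n)$ be a uniformly random ordering of $[n]$, independent of everything else. For $0\leq u<s\leq n$, put
\begin{align}
q_k(s,u)=\Pr\big(S_k[t_s]=0\mid F,\sigma,S_k[t_1],\ldots,S_k[t_u]\big).
\end{align}
Let $w=\lfloor n/(2m)\rfloor$, with $n$ large enough that $w\geq1$.

\begin{claim}
\label{Claim:Pin}
There is an integer $u$ with $0\leq u\leq n/2-w$ such that, for all $u<s\leq u+w$,
\begin{align}
\sum_k\E\,d\big(q_k(s,s-1)\,\|\,\dl\big)&\leq2\CFB,\label{Eq:PinA}\\
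\sum_k\E\,d\big(q_k(s,s-1)\,\|\,q_k(s,u)\big)&\leq2\CFB/m.\label{Eq:PinB}
\end{align}
\end{claim}

\begin{proof}
For $0\leq j<s\leq n$, define
\begin{align*}
a_j=\sum_kI\big(S_k[t_s];F,S_k[t_1],\ldots,S_k[t_j]\mid\sigma\big).
\end{align*}
By the symmetry of $\sigma$, this does not depend on $s>j$, and so it is non-decreasing in $j$. Take $s=j+1$. The chain rule and the independence of the states give
\begin{align*}
\sum_{j=0}^{n-1}a_j=\sum_kI(S_k^n;F)\leq I(S;F)\leq n\CFB.
\end{align*}
Thus $a_j\leq2\CFB$ for $j\leq n/2$. Consequently, some $u\in\{0,w,\ldots,(m-1)w\}$ satisfies $a_{u+w}-a_u\leq2\CFB/m$. The left sides of~\eqref{Eq:PinA} and~\eqref{Eq:PinB} equal $a_{s-1}$ and $a_{s-1}-a_u$, respectively.
\end{proof}

\noindent{\bf Step~3}: We now couple the receivers. Fix $u$ from Claim~\ref{Claim:Pin}. Let $V_{u+1},\ldots,V_n$ be i.i.d.\ uniform on $(0,1)$ and independent of everything so far. For $s\leq u$, set $\tilde S_k[t_s]=S_k[t_s]$. For $s>u$, let $\tilde q_{k,s}$ be the function $q_k(s,s-1)$ evaluated at $(F,\sigma,\tilde S_k[t_1],\ldots,\tilde S_k[t_{s-1}])$, and set
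\begin{align}
\tilde S_k[t_s]=\one\{V_s>\tilde q_{k,s}\}.
\end{align}
All receivers share the same $V_s$. By construction, $(\tilde S_k^n,F,\sigma)$ has the law of $(S_k^n,F,\sigma)$ for each $k$. In particular,~\eqref{Eq:PinA} and~\eqref{Eq:PinB} hold with $\tilde q_{k,s}$ in place of $q_k(s,s-1)$.

Define the certified receivers, and the receivers erased in the \emph{original} channel, by
\begin{align}
L_s=\{k:\tilde q_{k,s}<\epsilon\},\qquad Z_s=\{k:S_k[t_s]=0\}.
\end{align}

\begin{claim}
\label{Claim:Certified}
For $u<s\leq u+w$, we have
\begin{align}
\E|L_s|+1\leq24\dl\kappa^2\quad\text{and}\quad\E|L_s\cap Z_s|\leq\dl/2.
\end{align}
\end{claim}

\begin{proof}
Since $\epsilon\leq\dl/2$, \eqref{Eq:Hellinger} gives $d(\tilde q_{k,s}\|\dl)\geq\dl/12$ for $k\in L_s$. By~\eqref{Eq:PinA}, $\E|L_s|\leq24\CFB/\dl$, which implies the first bound.

The event $k\in L_s$ is determined by $F$, $\sigma$, $S_k[t_1],\ldots,S_k[t_u]$ and the $V$'s. Given these variables, $k\in Z_s$ has probability $q_k(s,u)$. By~\eqref{Eq:Hellinger},
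\begin{align*}
q_k(s,u)\leq2\tilde q_{k,s}+2d\big(\tilde q_{k,s}\,\|\,q_k(s,u)\big).
\end{align*}
Together with~\eqref{Eq:PinB}, this yields
\begin{align*}
\E|L_s\cap Z_s|&=\sum_k\E\big[\one\{k\in L_s\}\,q_k(s,u)\big]\\
&\leq2\epsilon\,\E|L_s|+\frac{4\CFB}{m}\leq\frac\dl4+\frac\dl4.\qedhere
\end{align*}
\end{proof}

\noindent{\bf Step~4}: Let $0<\theta\leq1/2$. Let $A$ contain each receiver independently with probability $\theta$, independently of everything so far. Draw $s$ uniformly from $\{u+1,\ldots,u+w\}$, again independently, and define
\begin{align}
J=|L_s|,\quad\gamma_\theta=\E_A\,g_{t_s}(A\setminus L_s),\quad\zeta=\frac{n(\eta+\xi_n)}{w\epsilon},
\end{align}
where $\E_A$ averages over $A$ only. Neither $J$ nor $\zeta$ depends on $\theta$. Since $m\leq17\kappa^2$,
\begin{align}
\label{Eq:Zeta}
\lim_{n\to\infty}\zeta=\frac{2m\eta}{\epsilon}\leq6528\,\kappa^4\eta.
\end{align}

\begin{claim}
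\label{Claim:Scale}
For every $0<\theta\leq1/2$,
\begin{align}
\E\big[(1-\theta)^J\gamma_\theta\big]\leq\zeta\quad\text{and}\quad\E\,\gamma_\theta\geq\theta\dl/2.
\end{align}
\end{claim}

\begin{proof}
Let
\begin{align*}
\cE=\{t_j:u<j\leq u+w,\ V_j\leq\epsilon,\ A\cap L_j=\emptyset\}.
\end{align*}
If $k\in A$ and $t_j\in\cE$, then $V_j\leq\epsilon\leq\tilde q_{k,j}$, so $\tilde S_k[t_j]=0$. Hence Claim~\ref{Claim:Waste} applies with $\Omega=(S,\sigma,V,A)$. As $V_j$ is independent of $(L_j,A,F,\sigma)$, it gives
\begin{align*}
\epsilon w\,\E\big[\one\{A\cap L_s=\emptyset\}\,g_{t_s}(A\setminus L_s)\big]\leq n(\eta+\xi_n).
\end{align*}
Given all variables other than $A$, the event $A\cap L_s=\emptyset$ has probability $(1-\theta)^J$ and is independent of $A\setminus L_s$. This proves the first inequality.

For the second, the monotonicity of $g_t$ gives
\begin{align*}
g_{t_s}(A\setminus L_s)\geq g_{t_s}(A\cap Z_s)-|A\cap L_s\cap Z_s|.
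\end{align*}
By Claim~\ref{Claim:Certified}, the last term has mean at most $\theta\dl/2$. The slot $t_s$ is uniform on $[n]$ and independent of $(S,A)$. Given $t_s=t$, the set $A\cap Z_s$ contains each receiver independently with probability $\theta\dl$. It is also independent of $F^{t-1}$, which determines $g_t$. Averaging~\eqref{Eq:SumG} over such a set, we obtain
\begin{align*}
\E\,g_{t_s}(A\cap Z_s)\geq\eta+\theta\dl(1-\eta)\geq\theta\dl,
\end{align*}
and the second inequality follows.
\end{proof}

\noindent{\bf Step~5}: It remains to add up the scales. We show that $\zeta\geq e^{-28\kappa}$. We may assume $\zeta<1$, and we write $\zeta=e^{-\Lambda}$. Since $0\leq\gamma_\theta\leq1$ and $(1-\theta)^{-1}\leq e^{2\theta}$, Claim~\ref{Claim:Scale} gives, for every real $y\geq0$,
\begin{align*}
\theta\dl/2\leq\E\,\gamma_\theta\leq\Pr(J>y)+e^{2\theta y}\zeta.
\end{align*}
For $y\geq\Lambda/2$, choose $\theta=\Lambda/(4y)$ to get
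\begin{align}
\Pr(J>y)\geq\frac{\dl\Lambda}{8y}-e^{-\Lambda/2}.
\end{align}
Integrate from $y=\Lambda/2$ to $y=e^{\Lambda/2}$, and use $\ln(\Lambda/2)\leq\Lambda/4$:
\begin{align}
\E J\geq\frac{\dl\Lambda}{8}\left(\frac\Lambda2-\ln\frac\Lambda2\right)-1\geq\frac{\dl\Lambda^2}{32}-1.
\end{align}
Claim~\ref{Claim:Certified} now gives $\Lambda^2\leq768\kappa^2$, so $\Lambda\leq28\kappa$. By~\eqref{Eq:Zeta},
\begin{align}
\eta\geq\frac{e^{-28\kappa}}{6528\,\kappa^4}\geq e^{-37\kappa},
\end{align}
because $6528\kappa^4\leq e^{9\kappa}$ for $\kappa\geq1$. This is the second bound in Theorem~\ref{THM:Outer}.

\section{Proof of Theorem~\ref{THM:Inner}}

\noindent{\bf Overview}: Undelivered data is kept in the form of codewords of a maximum distance separable (MDS) code, each coordinate being wanted by a different receiver. Each phase transmits a syndrome and replaces every codeword by one in a subcode of half the dimension. A phase thus removes as many undelivered bits as it uses slots. Its only overhead is a common message, whose relative length is exponentially small in the dimension of the subcode. We use about $\log(1/\eta)$ phases and dimensions of order at most $\log(1/\eta)$.

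\noindent{\bf Derivation}: We prove that for every integer $\ell\geq1$,
\begin{align}
\label{Eq:Target}
K\geq\frac{2^{\ell+3}}{p},\ \ \CFB\geq\frac{28\ell^2}{p}\ \Longrightarrow\ 1-C_\Sigma\leq\frac{2^{1-\ell}}{p}.
\end{align}
This suffices. Indeed, let $\mu=\min\{\log_2(pK/8),\sqrt{p\,\CFB/28}\}$, so that the right side of~\eqref{Eq:Inner} is $(4/p)2^{-\mu}$. If $\mu<1$, this exceeds one. Otherwise, apply~\eqref{Eq:Target} with $\ell=\lfloor\mu\rfloor$.

\noindent{\bf Step~1}: We first construct the codes. For $0\leq i\leq\ell$, let $c_i$ be the least power of two that is at least $\ell-i+1$, and let $G_i=2^ic_i$. Then $c_{i-1}\in\{c_i,2c_i\}$, so $G_i/G_{i-1}\in\{1,2\}$. Also $c_\ell=1$ and $G_\ell=2^\ell$, so every $G_i$ divides $2^\ell$.

Choose $b$ with $2^b>\max_ic_i\binom{G_i}{c_i}$. A linear code of dimension $c$ is MDS if its projection on any $c$ coordinates is onto. Let $\cN_0=\F_{2^b}^{G_0}$, which is MDS of dimension $c_0$. Given an MDS code $\cN_{i-1}$ of length $G_{i-1}$ and dimension $c_{i-1}$, let $\cD_i$ be the direct sum of $G_i/G_{i-1}$ copies of it. This code has length $G_i$ and dimension $2c_i$.

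\begin{claim}
\label{Claim:Code}
The code $\cD_i$ has an MDS subcode $\cN_i$ of dimension $c_i$. Let $\phi_i:\cD_i\to\F_2^{bc_i}$ be an $\F_2$-linear surjection with kernel $\cN_i$. For every $e\in\F_2^{bc_i}$ and every set $Q$ of at most $c_i$ coordinates, there is a vector $v(e,Q)\in\cD_i$ that vanishes on $Q$ and satisfies $\phi_i(v(e,Q))=e$.
\end{claim}

\begin{proof}
Since $c_i\leq c_{i-1}$, the projection of $\cD_i$ on any $c_i$ coordinates is onto. Form a matrix whose rows are $c_i$ combinations of a basis of $\cD_i$, with indeterminate coefficients. Each maximal minor is then a nonzero polynomial of degree $c_i$. The product of these minors has degree less than $2^b$, so it is nonzero at some point over $\F_{2^b}$. Let $\cN_i$ be the row space at that point. To obtain $v(e,Q)$, take any preimage of $e$ and subtract a word of $\cN_i$ that agrees with it on $Q$.
\end{proof}

These codes, maps and vectors are fixed and known to all nodes.

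\noindent{\bf Step~2}: The next claim is an instance of the minrank bounds in~\cite{haviv,golovnev}. We include its short proof.

\begin{claim}
\label{Claim:Rank}
Let $1\leq c<G$, and let $U$ be a set of size $4G$. There is a matrix $\Pi$ over $\F_2$, indexed by the $G$-element subsets of $U$, such that $\Pi(O,O)=1$, $\Pi(O,O')=0$ whenever $c<|O\cap O'|<G$, and
\begin{align}
\operatorname{rank}\Pi\leq\frac{3^{-c}}{2}\binom{4G}{G}.
\end{align}
\end{claim}

\begin{proof}
Let $r=G-c-1$, and consider the polynomial
\begin{align*}
\psi(x)=\binom{x-c-1}{r}=\sum_{j=0}^{r}\binom{-c-1}{r-j}\binom xj .
\end{align*}
It vanishes at the integers strictly between $c$ and $G$, and $\psi(G)=1$. The coefficients $\binom{-c-1}{r-j}$ are integers. Set $\Pi(O,O')=\psi(|O\cap O'|)\bmod2$. The matrix with entries
\begin{align*}
\binom{|O\cap O'|}{j}=\sum_{T\subseteq U,\,|T|=j}\one\{T\subseteq O\}\one\{T\subseteq O'\}
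\end{align*}
has rank at most $\binom{4G}{j}$ over $\F_2$. For $1\leq j\leq G$, we have $\binom{4G}{j-1}\leq\frac13\binom{4G}{j}$. Hence $\operatorname{rank}\Pi\leq\binom{4G}{G}\sum_{j>c}3^{-j}$, as claimed.
\end{proof}

\noindent{\bf Step~3}: We now describe the transmissions. For each ordering $\pi$ of the $K$ receivers, create $M$ \emph{bundles}, where $M\to\infty$. A bundle carries one fresh message symbol in $\F_{2^b}$ for each of the receivers $\pi(1),\ldots,\pi(2^\ell)$. There are $B=MK!\,2^\ell b$ message bits in total, shared equally among the receivers.

A \emph{level-$i$ block} is one of the intervals obtained by cutting the $2^\ell$ positions of a bundle into intervals of length $G_i$. Its \emph{owners} are the receivers in those positions. We will attach to each level-$i$ block a word of $\cN_i$, with coordinates indexed by its owners. At level $0$, this word consists of the message symbols.

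Phase $i\in[\ell]$ produces the level-$i$ words from the level-$(i-1)$ words. For each level-$i$ block, the transmitter concatenates the words of its level-$(i-1)$ sub-blocks into a vector $y\in\cD_i$. It sends the $bc_i$ bits of $\phi_i(y)$, one per slot and without protection. The phase therefore takes $2^{-i}B$ slots. If $t$ is one of the slots of this block, let $O_t$ be the set of owners, and let $e_t$ be the unit vector of the bit sent in slot $t$. Summing over the slots of the block,
\begin{align}
\label{Eq:Syndrome}
\phi_i(y)=\sum_tX[t]\,e_t .
\end{align}

After slot $t$, the first $P_i=\lceil6G_i/p\rceil$ receivers \emph{outside} $O_t$, in the order $\pi$, report their states for that slot. There are enough receivers, since $P_i\leq7G_i/p$ and $G_i+P_i\leq2^{\ell+3}/p\leq K$. The slot \emph{fails} if fewer than $3G_i$ of them received it. By the Chernoff bound and $G_i\geq2c_i$, this has probability at most
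\begin{align}
\label{Eq:Fail}
e^{-pP_i/8}\leq e^{-3G_i/4}\leq4^{-c_i}.
\end{align}
Otherwise, let $U_t$ consist of $O_t$ and the first $3G_i$ polled receivers that received the slot, and call $(O_t,U_t)$ the \emph{type} of the slot. Thus $|U_t|=4G_i$, and every receiver in $U_t\setminus O_t$ knows $X[t]$.

A \emph{batch} consists of one slot of type $(O,U)$ for each $G_i$-element subset $O$ of a common set $U$. At the end of the phase, all nodes form as many disjoint batches as possible by a fixed rule, using the feedback. The outcomes of different slots are independent, because the polling schedule is fixed. All types have the same expected count, because all orderings $\pi$ are used equally often. The number of types does not depend on $M$. By the law of large numbers, with probability tending to one, only $o(B)$ slots that did not fail are left outside the batches.

\noindent{\bf Step~4}: For a slot $t$ in a batch, use the matrix of Claim~\ref{Claim:Rank} with $(c,G)=(c_i,G_i)$. Write $s\sim t$ if $s\neq t$ lies in the same batch and $\Pi(O_t,O_s)=1$. In that case $|O_t\cap O_s|\leq c_i$. If $t$ is in no batch, there is no $s\sim t$. For every slot of the phase, let
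\begin{align}
\label{Eq:Rho}
\rho_t=X[t]+\sum_{s\sim t}X[s].
\end{align}
The bits $\rho_t$ are placed in a \emph{common message}, to be sent reliably to all receivers at the end. Within a batch, they form a vector in the column space of $\Pi$, so they cost only $\operatorname{rank}\Pi$ bits. A slot outside the batches costs one bit.

The transmitter now attaches to each level-$i$ block the word
\begin{align}
\label{Eq:Update}
z=y+\sum_t\Big(\rho_t\,v(e_t,\emptyset)+\sum_{s\sim t}X[s]\,v(e_t,O_t\cap O_s)\Big),
\end{align}
where $t$ runs over the slots of that block.

\begin{claim}
\label{Claim:Update}
The word $z$ lies in $\cN_i$. Each owner $k$ can compute the coordinate $y_k$ from $z_k$, the common message, the feedback, and its own channel outputs.
\end{claim}

\begin{proof}
Clearly $z\in\cD_i$. By Claim~\ref{Claim:Code}, \eqref{Eq:Syndrome} and~\eqref{Eq:Rho},
\begin{align*}
\phi_i(z)=\sum_t\Big(X[t]+\rho_t+\sum_{s\sim t}X[s]\Big)e_t=0,
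\end{align*}
so $z\in\cN_i$. Now consider coordinate $k$ of~\eqref{Eq:Update}. The bits $\rho_t$ are known from the common message. Let $s\sim t$. If $k\in O_s$, then $v(e_t,O_t\cap O_s)$ vanishes at $k$, and $X[s]$ is not needed. If $k\notin O_s$, then $k\in U_s\setminus O_s$, because $k\in O_t\subseteq U_t=U_s$. In this case $\Rx_k$ received $X[s]$. Hence $\Rx_k$ knows coordinate $k$ of the entire sum.
\end{proof}

After phase $\ell$, each bundle has a single word in $\cN_\ell$, which has dimension one. We add these words to the common message, at a cost of $2^{-\ell}B$ bits. A receiver that has the common message applies Claim~\ref{Claim:Update} for $i=\ell,\ldots,1$ and recovers its level-$0$ coordinates, which are its message.

\noindent{\bf Step~5}: We count slots and feedback bits. By Claim~\ref{Claim:Rank},~\eqref{Eq:Fail} and the law of large numbers, with probability tending to one the bits $\rho_t$ of all phases cost at most $\alpha B+o(B)$, where
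\begin{align*}
\alpha&=\sum_{i=1}^{\ell}2^{-i}\left(\frac{3^{-c_i}}{2}+4^{-c_i}\right)\\
&<2^{-\ell}\sum_{j\geq0}2^j\left(\frac{3^{-j-1}}{2}+4^{-j-1}\right)=2^{-\ell}.
\end{align*}
Here we put $j=\ell-i$ and used $c_i\geq j+1$. We reserve $2^{1-\ell}B$ bits for the common message and declare an error if they do not suffice. A capacity-achieving erasure code delivers these bits to all $K$ receivers in $2^{1-\ell}B/p+o(B)$ slots, without feedback. The error probability vanishes. The $\ell$ phases take fewer than $B$ slots, so the limiting sum-rate is at least
\begin{align}
\frac{1}{1+2^{1-\ell}/p}\geq1-\frac{2^{1-\ell}}{p}.
\end{align}

Since $c_i\leq2(\ell-i+1)$, the total number of feedback bits is
\begin{align}
\sum_{i=1}^{\ell}2^{-i}BP_i\leq\frac{7B}{p}\sum_{i=1}^{\ell}c_i\leq\frac{14\ell^2B}{p}.
\end{align}
The numbers $P_i$ are non-decreasing, so the running average of the feedback rate is largest at the end of phase $\ell$. At least $B/2$ slots have passed by then. Hence~\eqref{Eq:Budget} holds for every $t$ when $\CFB\geq28\ell^2/p$, which proves~\eqref{Eq:Target}.

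\section{Proof of Theorem~\ref{THM:Unmixed}}

We keep the notation of Section~\ref{Sec:Converse}. If slot $t$ is unmixed, let $k_t$ be the least index such that $X[t]$ is a function of $W_{k_t}$. Then $g_t(\{k_t\})=1$. Both $k_t$ and the event that $t$ is unmixed are determined by $F^{t-1}$. Hence, with probability at least $3\dl/4$, the random slot $t_s$ is unmixed and $k_{t_s}\in Z_s$. By Claim~\ref{Claim:Certified} and Markov's inequality,
\begin{align*}
\Pr(L_s\cap Z_s\neq\emptyset)\leq\dl/2,\qquad\Pr(J>192\kappa^2)\leq\dl/8.
\end{align*}
So, with probability at least $\dl/8$, the slot $t_s$ is unmixed, $k_{t_s}\notin L_s$, and $J\leq192\kappa^2$. Take $\theta=1/(384\kappa^2)$. On this event, $\gamma_\theta\geq\theta$ and $(1-\theta)^J\geq1/2$. Claim~\ref{Claim:Scale} then gives $\zeta\geq\dl\theta/16$. By~\eqref{Eq:Zeta},
\begin{align}
\eta\geq\frac{\dl}{6144\cdot6528\,\kappa^6}\geq\frac{10^{-8}\,\dl^7}{(\CFB+1)^3},
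\end{align}
which is the stated bound.

\end{document}
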